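# NONPARAMETRIC REGRESSION IN SEVERAL VARIABLES UNDER QUALITATIVE ASSUMPTIONS ON PLANE SECTIONS

Claude

*Autonomous unpublished manuscript*

We study regression functions of $d$ variables that are restricted by counting critical points. For $m\ge2$ we assume that the derivatives of order $m-1$ have bounded oscillation, and that the pure derivatives of order $m-2$, restricted to any line or plane and tilted by any linear function, have a bounded number of nondegenerate critical points. In every dimension this class has the same order of $L_2$ entropy as a ball of $m$ times differentiable functions. For a regular grid and sub-Gaussian errors, the classical rate $n^{-2m/(2m+d)}$ is attained, without a logarithmic factor, by an estimator that does not use the two bounds. If $d>2m$ and the permitted number of critical points is large enough, then counting on lines alone does not give this rate, and the grid cannot be replaced by an arbitrary design.

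**1. Introduction.** Suppose that we observe

$$Y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

at design points $x_i$ in the cube $I=[-1,1]^d$. The errors are independent, and $E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all real $t$ and a known $\sigma>0$. Accuracy is measured by $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. Unless stated otherwise the design is the *regular grid*: $n=q^d$, and the $x_i$ are the centers of the $q^d$ congruent subcubes of $I$.

For $d=1$, Mammen (1991) showed that a bound on the $m$th derivative of $\mu$ can be replaced by a count. If $\mu^{(m-1)}$ has at most $k$ monotone pieces and oscillation at most $D$, then least squares has error $O_P((kD)^{1/(2m+1)}n^{-m/(2m+1)})$. Thus limiting the number of characteristic points of a curve is as useful as a classical smoothness assumption.

What has to be counted when there are several covariates? A surface cannot in general be cut into convex and concave pieces, because it may be saddle shaped. But if a curve has $k$ such pieces, then after any tilt it has at most $k$ nondegenerate critical points. This property makes sense in every dimension. We will show that it is enough to require it on lines and planes, however large $d$ is.

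Let $w\in C^2(I)$, let $E$ be an affine subspace and let $\ell$ be a linear function. Write $c(w,E,\ell)$ for the number of points of $E$, interior to $I$, at which the restriction of $w-\ell$ to $E$ has zero gradient and nonsingular Hessian. Our shape parameters are

$$\begin{aligned}
T_2(w)=\inf\{k\in\mathbb N:\ &c(w,E,\ell)\le k\text{ for all lines }E\text{ and all }\ell,\\
&c(w,E,\ell)\le k^2\text{ for all planes }E\text{ and all }\ell\},\\
T_m(\mu)=\max_{1\le i\le d}\ &T_2(\partial_i^{m-2}\mu),\qquad m\ge2 .
\end{aligned} \tag{1.2}$$

Here $\mathbb N=\{1,2,\dots\}$, and a plane is always two-dimensional. Let $\mathscr H_{m,k,D}$ be the uniform closure of

$$\{\mu\in C^m(I):\ T_m(\mu)\le k,\ \ \sup\partial^\alpha\mu-\inf\partial^\alpha\mu\le D\text{ for }|\alpha|=m-1\}. \tag{1.3}$$

This class is invariant under addition of elements of $\mathscr P_m$, the polynomials of degree less than $m$. Let $\mathscr H^0_{m,k,D}$ consist of the functions in (1.3) whose derivatives of order less than $m$ vanish at $0$. Put

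$$r_n(k,D)=(kD)^{d/(2m+d)}\,n^{-m/(2m+d)}. \tag{1.4}$$

For given $m$ we consider the following estimator $\hat\mu_n$.

STEP 1. For all $k,D\in\mathbb N$ choose a smallest set $\mathscr N_{k,D}\subset\mathscr H^0_{m,k,D}$ that approximates every element of $\mathscr H^0_{m,k,D}$ within $r_n(k,D)$ in the norm $\|\cdot\|_n$.

STEP 2. Compute a least squares fit in $\mathscr N_{k,D}+\mathscr P_m$. Call its residual sum of squares $\Delta_{k,D}$.

STEP 3. Select a fit that minimizes $\Delta_{k,D}+4\sigma^2\lambda_{k,D}$, where $\lambda_{k,D}=\log|\mathscr N_{k,D}|+2\log(2kD)$.

This is a standard model selection scheme [see Barron, Birgé and Massart (1999)]. The problem is to bound the size of the sets in Step 1. Our bound shows that the risk is of order $r_n(k,D)^2$. In $n$ this is the optimal rate for bounded derivatives of order $m$ [Stone (1982)]. For $d=1$ it is Mammen's rate, including the dependence on $k$ and $D$.

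The univariate proof uses the count only to bound the total variation of $\mu^{(m-1)}$, and then applies entropy bounds of the type of Birman and Solomjak (1967). In several variables this route gives the classical rate if $d<2m$. For $d\ge2m$ a ball of the Sobolev space $W^{m,1}$ is not totally bounded in $L_2$. For $d>2m$ the minimax risk over total variation classes on a grid is $n^{-m/d}$ up to logarithms [Sadhanala, Wang, Hu and Tibshirani (2021)]. The range in which our result needs a new argument is therefore $d\ge2m$.

The main shape restriction known to give a classical rate in all dimensions is convexity. Bronshtein (1976) proved that bounded Lipschitz convex functions have $\eta$-entropy of order $\eta^{-d/2}$. See Guntuboyina and Sen (2013) and Gao and Wellner (2017) for $L_p$ versions without the Lipschitz condition. Lipschitz convex functions belong to the case $m=2$, $k=1$ of our classes. Fang, Guntuboyina and Sen (2021) obtain faster rates under sign restrictions on mixed derivatives whose order grows with $d$. The theory of Feng, Chen, Han, Carroll and Samworth (2022) allows a change from convex to concave, but it is univariate.

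Counting on sections in order to bound entropy goes back to Vitushkin [see Yomdin and Comte (2004)]. Integral bounds on Hessian minors of *all* orders underlie the Monge–Ampère functions of Fu (1989). We use only the minors of orders one and two. Our proof is motivated by the theorem that flat graphs are ruled [Hartman and Nirenberg (1959)]. Its main inequality, (4.5), is related to Aleksandrov's maximum principle [Gilbarg and Trudinger (1983), Section 9.1]. It compares two functions, neither of which has to be convex, and requires no information on the curvature of their difference.

Section 2 states the entropy bound and gives examples. Section 3 contains the upper and lower bounds for the risk. The proofs are in Sections 4–6.

**2. Size of the classes. Examples.** Let $N(\eta,\nu,\mathscr F)$ be the smallest number of $L_2(\nu)$ balls of radius $\eta$, centered in $\mathscr F$, that cover $\mathscr F$. For a $C^2$ function $w$, let $|\nabla^2w|$ be the Euclidean norm of its Hessian. Let $R(w)$ be the sum of the absolute values of all $2\times2$ minors of the Hessian, with $R(w)=0$ for functions of one variable.

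THEOREM 1. *Let $m\ge2$ and $d\ge1$. There is a constant $C$, depending only on $m$ and $d$, such that the following statements hold for all $\eta>0$.*

(i) *If $\nu$ is the uniform distribution on $I$ or on a regular grid, then for all $k\in\mathbb N$ and $D>0$,*

$$\log N(\eta,\nu,\mathscr H^0_{m,k,D})\le C\,(kD/\eta)^{d/m}. \tag{2.1}$$

(ii) *Let $\nu$ be uniform on $I$, and put $2I=[-2,2]^d$. Let $\mathscr C_{m,M}$ be the set of $\mu\in C^m(2I)$ with $\|\mu\|_{L_2(\nu)}\le M$ for which each $w=\partial_i^{m-2}\mu$ satisfies*

$$\int_{2I}|\nabla^2w|\le M,\qquad\int_{2I}R(w)\le M^2. \tag{2.2}$$

*Then $\log N(\eta,\nu,\mathscr C_{m,M})\le C(M/\eta)^{d/m}$.*

REMARK A. If $d=1$ and $\mu\in C^m(I)$ has an $(m-1)$st derivative with at most $k$ monotone pieces, then $T_m(\mu)\le k$. In any dimension a smooth convex or concave function has $T_2=1$. By smoothing, every Lipschitz convex function lies in some $\mathscr H_{2,1,D}$, so creases along curved hypersurfaces are permitted. By Bézout's theorem a polynomial of degree $k+1$ has $T_2\le k$. This explains the square in (1.2).

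REMARK B. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the absolute values of the eigenvalues of $\nabla^2w$. Up to constants, (2.2) bounds $\int\kappa_1$ and $\int\kappa_1\kappa_2$. The classical Sobolev assumption bounds $\int\kappa_1^2$, which implies both. Part (ii) says that the largest curvature need only be integrable, provided that its product with the second largest is integrable too. No bound on $\nabla w$ is required there.

REMARK C. The assumptions do not bound the total curvature of the graph. For $d\ge3$ and a sufficiently large fixed $k$, the construction in Section 6 gives $C^2$ members of $\mathscr H_{2,k,1}$ for which $\int|\det\nabla^2\mu|$ is arbitrarily large. For $d>2m$ it also shows that (2.1) is false in the supremum norm. So Theorem 1, unlike Bronshtein's theorem, cannot be proved by uniform approximation.

**3. Asymptotic results.** The next theorem determines the order of the minimax risk.

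THEOREM 2. *Assume (1.1) with the regular grid, and let $m\ge2$. There are constants $c,C>0$, depending only on $m$, $d$ and $\sigma$, such that the following statements hold for all $k\in\mathbb N$ and $D\ge1$.*

(i) *For every grid size the estimator of Steps 1–3 satisfies*

$$\sup_{\mu\in\mathscr H_{m,k,D}}E\|\hat\mu_n-\mu\|_n^2\le C\,(kD)^{2d/(2m+d)}\,n^{-2m/(2m+d)}. \tag{3.1}$$

(ii) *If the errors are $N(0,\sigma^2)$ and $n\ge n_0(m,d,k,D)$, then every estimator has maximal risk at least $c\,(kD)^{2d/(2m+d)}n^{-2m/(2m+d)}$ over $\mathscr H_{m,k,D}$.*

Two features of Theorem 2 have no counterpart for curves: the count on planes, and the assumption on the design. For $d>2m$ neither can be dropped. Let $\mathscr L_{m,k,D}$ be defined like $\mathscr H_{m,k,D}$, but with the condition on planes removed from (1.2).

THEOREM 3. *Let $m\ge2$ and $d>2m$, and let the errors be $N(0,\sigma^2)$.*

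(i) *For every $\gamma>(2m-1)/(2m+d-2)$ there is a $k$ such that, on all sufficiently large regular grids, the minimax risk over $\mathscr L_{m,k,1}$ is at least $n^{-\gamma}$.*

(ii) *For every $\gamma>(2m-2)/(2m+d-4)$ there is a $k$ such that, for every sufficiently large $n$ and some design of $n$ points (with replications), the minimax risk over $\mathscr H_{m,k,1}$ is at least $n^{-\gamma}$.*

Both thresholds for $\gamma$ are smaller than $2m/(2m+d)$. Hence for every $d>2m$, two is the smallest dimension of sections that guarantees the classical rate on the grid for all $k$.

The estimator $\hat\mu_n$ requires an exhaustive search, and we do not know an efficient algorithm. We use finite sets in Step 1 because unrestricted least squares is already suboptimal for convex functions when $d\ge5$ [Kur, Gao, Guntuboyina and Sen (2024)]. We have not determined whether (3.1) holds for all designs when $d\le2m$.

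**4. Proof of Theorem 1.** In this section $C$ denotes constants that depend only on $m$ and $d$. The idea is to record the tangent planes of a function along the edges of a small cube. This record determines the function inside the cube, up to a squared error given by integrals of $R$.

Let $\mathscr A_j$ be the space of affine functions on $\mathbb R^j$, identified with $\mathbb R^{j+1}$ through their coefficients. For $u\in C^2([0,1]^j)$ let $\Lambda_u(y)\in\mathscr A_j$ be the tangent function

$$x\mapsto u(y)+\nabla u(y)\cdot(x-y).$$

Its derivative with respect to $y_i$ is the affine function $x\mapsto\partial_i\nabla u(y)\cdot(x-y)$. Therefore, for axis-parallel segments $J$ and two-dimensional rectangles $F$,

$$\operatorname{length}(\Lambda_u|_J)\le C\int_J|\nabla^2u|,\qquad\operatorname{area}(\Lambda_u|_F)\le C\int_FR(u). \tag{4.1}$$

Lengths and areas are counted with multiplicity.

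The first lemma is the central step. It concerns a deformation of the tangent lines of one curve into those of another that sweeps out little area.

LEMMA 1. *Let $u,v\in C^2[0,1]$, $h>0$ and $0<x<1$. Let $\zeta\mapsto\Phi_\zeta$ be a continuous map from $[0,1]^2$ to $\mathscr A_1$ whose image has Lebesgue measure less than $h^2$. Assume that*

$$\Phi_{(y,0)}=\Lambda_u(y),\qquad\Phi_{(y,1)}=\Lambda_v(y)\qquad(0\le y\le1),$$

$$|\Phi_{(y,s)}(y)-u(y)|\le h\qquad(y\in\{0,1\},\ 0\le s\le1). \tag{4.2}$$

*Then $(x,0)$ and $(x,1)$ can be joined by a path in the square on which $Z(\zeta)=|\Phi_\zeta(x)-u(x)|$ is less than $16h$.*

PROOF OF LEMMA 1. We use the following form of the Hex theorem [Gale (1979)]. If two relatively open sets cover a square, then the first contains a path from bottom to top, or the second contains a path from left to right. Apply it to the preimages of $\{Z<16h\}$ and $\{Z>15h\}$ under a continuous map of the square into itself that collapses the bottom to $(x,0)$, collapses the top to $(x,1)$, and takes the other two sides onto the boundary arcs between these points.

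If the lemma fails, we obtain a path $\Gamma$ in $\{Z>15h\}$ between boundary points $\zeta_-=(y_-,s_-)$ and $\zeta_+=(y_+,s_+)$ with $y_-\le x\le y_+$. After changing the signs of $u$, $v$ and $\Phi$ if necessary,

$$\Phi_\zeta(x)>u(x)+15h\qquad\text{on }\Gamma. \tag{4.3}$$

*Two auxiliary functions.* If $s_-=1$, put $a=0$, and let $v_-$ equal $v$ on $[0,y_-]$ and $\Phi_{\zeta_-}$ on $[y_-,x]$. If $s_-<1$, put $a=y_-$ and $v_-=\Phi_{\zeta_-}$ on $[a,x]$. In both cases $v_-\in C^1[a,x]$. Also $a<x$, because $Z(x,0)=0$. Define $b>x$ and $v_+\in C^1[x,b]$ from $\zeta_+$ in the symmetric way.

*A chain of lines.* Use the value at $x$ and the slope as coordinates on $\mathscr A_1$. This change of coordinates preserves measure. The translates of $h\mathbb Z^2$ that miss the image of $\Phi$ therefore have positive measure. Choose one that contains no line through $(a,u(a))$ or $(b,u(b))$.

For each slope $p_0+ih$, $i\in\mathbb Z$, of this lattice, at most six lattice lines $\ell$ violate

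$$|\ell(0)-u(0)|>h,\qquad|\ell(1)-u(1)|>h. \tag{4.4}$$

Hence there is a lattice line $\ell_i$ of that slope which satisfies (4.4) and has $\ell_i(x)-u(x)$ in $(0,7h]$ for even $i$ and in $(8h,15h]$ for odd $i$. Consecutive lines differ by more than $h$ at $x$, and their slopes differ by $h$. So they do not meet over $[0,1]$.

No $\ell_i$ is tangent to $u$, $v_-$ or $v_+$, since all these tangents lie in the image of $\Phi$. Thus all intersections with $\ell_i$ are simple, and there are finitely many. Put

$$n_i=\#\{y\in(a,x):v_-(y)=\ell_i(y)\}-\#\{y\in(a,x):u(y)=\ell_i(y)\}.$$

At $a$ the functions $v_--\ell_i$ and $u-\ell_i$ have the same nonzero sign. This follows from (4.2) and (4.4) if $s_->0$, and from $v_-(a)=u(a)$ if $s_-=0$. At $x$ the first function is positive and the second is negative. Therefore $n_i$ is odd.

For large positive $i$ the function $v_--\ell_i$ is decreasing and has no zero in $(a,x)$, so $n_i<0$. For large negative $i$ the function $u-\ell_i$ is increasing and has no zero in $(a,x)$, so $n_i>0$. We obtain a contradiction by showing that $n_i$ and $n_{i+1}$ have the same sign for every $i$.

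*The order of the intersections.* For $(y,\zeta)\in[0,1]\times[0,1]^2$ put

$$\Theta(y,\zeta)=(F_\zeta(y),F_\zeta'(y)),\qquad F_\zeta=\frac{\Phi_\zeta-\ell_i}{\ell_{i+1}-\ell_i}.$$

The map $\Theta$ is continuous. It omits $(0,0)$ and $(1,0)$, because $\Phi$ omits $\ell_i$ and $\ell_{i+1}$.

We compare two paths from $(a,(a,0))$ to $(b,(b,0))$. The first is $y\mapsto(y,(y,0))$, $a\le y\le b$. The second has five pieces:

1. With $y=a$ fixed, $\zeta$ moves from $(0,0)$ to $(0,s_-)$ along the left side. This piece is absent if $s_-=0$.
2. The variable $y$ increases from $a$ to $x$, and $\zeta=(\min(y,y_-),s_-)$. Here $\Phi_\zeta$ is the tangent of $v_-$ at $y$.
3. With $y=x$ fixed, $\zeta$ runs through $\Gamma$.
4. The variable $y$ increases from $x$ to $b$, and $\zeta=(\max(y,y_+),s_+)$. Here $\Phi_\zeta$ is the tangent of $v_+$ at $y$.
5. With $y=b$ fixed, $\zeta$ moves from $(1,s_+)$ to $(1,0)$ along the right side. This piece is absent if $s_+=0$.

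The domain of $\Theta$ is convex. So the images of the two paths are homotopic, with fixed endpoints, in the twice punctured plane.

Assign a letter to each of the four open vertical half-lines that start at the punctures. Record the letter when an upper half-line is crossed to the right or a lower one to the left, and record its inverse for the opposite crossing. The half-lines divide the punctured plane into three convex regions, and the recorded word, read in the free group on the four letters, is a homotopy invariant.

By (4.2)–(4.4), the images of pieces 1, 3 and 5 meet no half-line. On the first path and on pieces 2 and 4 the image has the form $y\mapsto(F(y),F'(y))$ with $y$ increasing, where $F=(g-\ell_i)/(\ell_{i+1}-\ell_i)$ and $g$ is $u$, $v_-$ or $v_+$. Such a curve moves to the right in the upper half-plane and to the left in the lower one. Hence no inverse letters occur, and the two words agree letter by letter.

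Thus $u$ meets $\ell_i$ and $\ell_{i+1}$ in the same order as $v_-$ followed by $v_+$ does. The intersections to the left of $x$ give two initial parts of the same word. One of these is an initial part of the other, so $n_in_{i+1}\ge0$. Both numbers are odd, and hence they have the same sign. □

The *filling area* of a closed Lipschitz curve is the infimum of the areas of Lipschitz maps of a disc with this boundary. It does not depend on the Lipschitz parametrization of the curve, because two parametrizations can be joined by a homotopy of area zero within the curve.

We call $u,v\in C^2([0,1]^j)$ *$h$-linked* if for every vertex $y$ of the cube there is a Lipschitz path $\gamma_y$ in $\mathscr A_j$ from $\Lambda_u(y)$ to $\Lambda_v(y)$ with the following properties.

(a) $|\phi(y)-u(y)|\le h$ for every $\phi$ on $\gamma_y$.

(b) For every edge $J=[y,y']$, the closed curve formed by $\Lambda_u|_J$, $\gamma_{y'}$, $\Lambda_v|_J$ and $\gamma_y$ has filling area less than $h^2$.

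We call the curve in (b) the *loop over $J$*. For $j=0$, condition (a) implies $|u-v|\le h$. Let $G(u)$ be the sum of the integrals of $R(u)$ over the two-dimensional faces of the cube, with $G(u)=0$ if $j=1$.

LEMMA 2. *Let $1\le j\le d$, and let $u$ and $v$ be $h$-linked on $[0,1]^j$. For every $t\in[0,1]$ their restrictions to $\{y_j=t\}$ are $h'$-linked, where $h'^2=C(h^2+G(u)+G(v))$.*

PROOF OF LEMMA 2. Restriction of affine functions to the hyperplane $\{y_j=t\}$ is a linear map of bounded norm, and it takes tangent functions to tangent functions. It therefore suffices to construct the required paths and fillings in $\mathscr A_j$. For $t\in\{0,1\}$ they are given. Let $0<t<1$.

Take a vertex $z$ of $[0,1]^{j-1}$. Choose a filling of area less than $h^2$ for the loop over $[(z,0),(z,1)]$. Parametrize it by the unit square, with $\Lambda_u(z,\cdot)$ on the bottom, $\Lambda_v(z,\cdot)$ on the top, and the two connecting paths on the sides. Restrict the affine functions to the line through this edge. The resulting map satisfies the assumptions of Lemma 1, with $Ch$ in place of $h$.

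The lemma gives a path from $(t,0)$ to $(t,1)$ in a relatively open subset of the square. We may take it simple and polygonal, and in the open square except for its endpoints. Let $\gamma_{(z,t)}$ be its image under the filling. Then (a) holds with $Ch$. The polygon to the left of the path fills the loop over $[(z,0),(z,t)]$ with area less than $h^2$.

Now let $[z,z']$ be an edge of $[0,1]^{j-1}$, and consider the rectangle $F=[z,z']\times[0,t]$. The loops over three of its sides have fillings of area less than $h^2$. Together with $\Lambda_u|_F$ and $\Lambda_v|_F$, these fit together like five faces of a box. They fill the loop over the fourth side $[(z,t),(z',t)]$. By (4.1) their total area is at most $3h^2+C(G(u)+G(v))$. □

For a function $u$ of $d$ variables, let $u_{j,x}$ be the function of the first $j$ variables obtained by fixing the others at the corresponding coordinates of $x$. We apply Lemma 2 for $j=d,d-1,\dots,1$. If $u$ and $v$ are $h$-linked on $[0,1]^d$, this gives

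$$|u(x)-v(x)|^2\le C\Big(h^2+\sum_{j=2}^d\big[G(u_{j,x})+G(v_{j,x})\big]\Big),\qquad x\in[0,1]^d. \tag{4.5}$$

The next lemma counts the records needed to ensure that two functions are linked. Let $L(u)$ be the sum of the integrals of $|\nabla^2u|$ over the edges of $[0,1]^d$.

LEMMA 3. *Let $B\in\mathbb N$. The functions $u\in C^2([0,1]^d)$ with $L(u)\le B$ can be divided into at most $e^{CB}$ classes such that, for $u$ and $v$ in one class, $u-\Lambda_u(0)$ and $v-\Lambda_v(0)$ are $C\sqrt B$-linked.*

PROOF OF LEMMA 3. Subtract $\Lambda_u(0)$ from $u$. By (4.1) the image of each edge under $\Lambda_u$ has length at most $CB$ and lies within distance $CB$ of the origin. Cut each of these curves into $B$ arcs of equal length. For every cut point, including the endpoints, record the half-open unit lattice cube of $\mathscr A_d$ that contains it. On each curve there are at most $(CB)^{d+1}$ possibilities for the first record and $C$ for each later one. This gives at most $e^{CB}$ classes.

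If $u$ and $v$ have the same records, join corresponding cut points by segments. These have length at most $C$. Take the segments at the vertices as the paths $\gamma_y$. The loop over an edge is now divided into $B$ closed curves of length at most $C$. Each is filled by a cone of area at most $C$. □

We now combine the small cubes. Families of functions may contain repetitions.

LEMMA 4. *Let $0<\delta\le1$. Let $\nu=\nu_1\otimes\cdots\otimes\nu_d$ be a probability measure on $I$ whose marginals give mass at most $4\delta$ to every interval of length $\delta$. Let $\mathscr F$ be a finite family of functions $f\in C^2(2I)$ with*

$$\int_{2I}|\nabla^2f|\le M,\qquad\int_I\Big(\int_{[-2,2]^j}R(f_{j,x})\Big)\,\nu(dx)\le M^2\quad(2\le j\le d). \tag{4.6}$$

*Then there are a subfamily of at least $\exp(-C\delta^{-d})|\mathscr F|$ elements and a linear space $V\subset L_2(\nu)$ of dimension at most $C\delta^{-d}$ such that every difference of two elements of the subfamily is within $CM\delta^2$ of $V$.*

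PROOF OF LEMMA 4. Assume $M=1$. Partition $\mathbb R^d$ into half-open cubes of side $\delta$ with a uniformly distributed random shift. Keep the cubes $Q$ that meet $I$. They lie in $2I$, and there are at most $C\delta^{-d}$ of them. If $z_Q$ is the lowest corner of $Q$, put

$$f^Q(y)=\delta^{-2}f(z_Q+\delta y),\qquad B_Q(f)=1+\lfloor L(f^Q)\rfloor .$$

For $x=z_Q+\delta y\in Q$ put $W_f(x)=\sum_{j=2}^dG((f^Q)_{j,y})$. Note that $\nabla^2f^Q(y)=\nabla^2f(z_Q+\delta y)$.

For fixed $y$ the points $z_Q+\delta y$ belong to a uniformly shifted lattice of mesh $\delta$. So the first bound in (4.6) gives $E\sum_QB_Q(f)\le C\delta^{-d}$.

For fixed $x$ the corner of the cube containing $x$ is uniform on $x-[0,\delta]^d$. Hence

$$EW_f(x)\le C\sum_{j=2}^d\delta^{-j}\int_{S_j(x)}R(f_{j,x}),$$

where $S_j(x)\subset\mathbb R^j$ is the cube of side $2\delta$ centered at the first $j$ coordinates of $x$. Integrate first with respect to $\nu_1\otimes\cdots\otimes\nu_j$, which gives mass at most $(8\delta)^j$ to any cube of this size. Then (4.6) yields $E\int W_f\,d\nu\le C$.

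By Markov's inequality each $f$ satisfies

$$\sum_QB_Q(f)\le C\delta^{-d},\qquad\int W_f\,d\nu\le C \tag{4.7}$$

with probability at least $1/2$. Fix a shift for which (4.7) holds for at least half of $\mathscr F$. There are at most $2^{C\delta^{-d}}$ sequences $(B_Q)$ of positive integers that satisfy (4.7). For each sequence Lemma 3 gives at most $\exp(C\delta^{-d})$ combinations of classes for the functions $f^Q$. Take the largest subfamily on which (4.7) holds and the sequence and the classes are constant.

For $f$ and $g$ in this subfamily, (4.5) gives affine functions $\ell_Q$ with

$$|f-g-\ell_Q|^2\le C\delta^4(B_Q+W_f+W_g)\qquad\text{on }Q.$$

Integrate, and use $\nu(Q)\le(4\delta)^d$ and (4.7). The lemma follows, with $V$ the space of functions that are affine on each $Q$. □

The next lemma turns counts into integrals. The substitution in it extends the function beyond $I$, so that the boundary needs no separate treatment. Put $\rho(t)=\sin(\pi t/2)$.

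LEMMA 5. *Let $w\in C^2(I)$ have $T_2(w)\le k$ and $|\partial_iw|\le D$ for all $i$. Then $f(y)=w(\rho(y_1),\dots,\rho(y_d))$ satisfies (4.6) with $M=CkD$, for every probability measure $\nu$ on $I$.*

PROOF OF LEMMA 5. Regard $H=\nabla^2w$ as a bilinear form, and put $K(a,b)=H(a,a)H(b,b)-H(a,b)^2$. The gradient of a section of $w$ has norm at most $\sqrt d\,D$. Apply the area formula to this gradient. For a line with unit direction $a$ and a plane with orthonormal directions $a,b$, both meeting the interior of $I$, we get

$$\int_{\text{line}\,\cap I}|H(a,a)|\le CkD,\qquad\int_{\text{plane}\,\cap I}|K(a,b)|\le Ck^2D^2. \tag{4.8}$$

Every entry of $H$ is a fixed linear combination of terms $H(a,a)$. Every $2\times2$ minor is a fixed linear combination of terms $K(a,b)$, by the usual polarization of a curvature tensor. Indeed, the coefficient of $st$ in the polynomial

$$K(a+sa',b+tb')-K(a+sb',b+ta')$$

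is $6[H(a,a')H(b,b')-H(a,b')H(b,a')]$.

Let $S$ be the set of indices that occur in a given entry or minor. The directions used in these combinations lie in the span of the coordinate axes in $S$. Integrate the absolute value of the entry or minor over the coordinates in $S$, with the others fixed. By (4.8) and Fubini's theorem the result is at most $CkD$ for an entry and $Ck^2D^2$ for a minor. By continuity this also holds if some fixed coordinates equal $\pm1$.

Now $\nabla^2f=A+A'$, where $A_{il}=\rho'(y_i)\rho'(y_l)H_{il}$ and $A'$ is diagonal with entries bounded by $CD$. In absolute value, an entry or minor of $A$ with index set $S$ is at most $C\prod_{i\in S}|\rho'(y_i)|$ times that of $H$. This product is the Jacobian of the substitution in the coordinates in $S$, and $\rho$ is two-to-one almost everywhere on $[-2,2]$. So the same integral bounds hold for $A$. Finally, a minor of $A+A'$ differs from that of $A$ by at most $CD^2$ plus $CD$ times the sum of the absolute values of the entries of $A$ involved. Integration over the remaining coordinates gives (4.6). □

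We can now prove the theorem. Let $\mathscr F$ be a finite subset of the class in (i) or (ii). In case (i) put $M=kD$. We first show the following statement for every $\delta\in(0,1]$.

(4.9) *There is a subfamily of at least $\exp(-C\delta^{-d})|\mathscr F|$ elements whose differences are within $C_1M\delta^m$ of a linear subspace of $L_2(\nu)$ of dimension at most $C\delta^{-d}$. Here $C_1$ depends only on $m$ and $d$.*

*Proof of* (4.9). For a grid with $\delta<1/q$, take the whole space $L_2(\nu)$. In all other cases the marginals of $\nu$ give mass at most $2\delta$ to intervals of length $\delta$. Their images under the inverse of $\rho|_{[-1,1]}$ give mass at most $4\delta$ to such intervals. For $m=2$ the statement now follows from Lemma 4, combined with Lemma 5 in case (i).

Let $s=m-2\ge1$. Let $\nu^{(i)}$ be $\nu$ with its $i$th marginal replaced by the uniform distribution on $[-1,1]$. Apply the same lemmas successively, for $i=1,\dots,d$, to the functions $\partial_i^s\mu$ and the measure $\nu^{(i)}$. We obtain a subfamily of the required size and spaces $V_i$ of dimension at most $C\delta^{-d}$. For every difference $g$ from this subfamily, $\partial_i^sg$ is within $CM\delta^2$ of $V_i$ in $L_2(\nu^{(i)})$.

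Divide $[-1,1]$ into at most $C/\delta$ intervals $J$ of length at most $\delta$. Let $\Pi_i$ act in the $i$th variable as the orthogonal projection in $L_2(\nu_i)$ onto the functions that are polynomials of degree less than $s$ on each $J$. Let $U_i$ be $s$-fold integration in that variable, followed by $1-\Pi_i$. On $J$ the squared Taylor remainder of an $s$-fold integral of $\phi$ is at most $\delta^{2s-1}\int_J\phi^2$, and $\nu_i(J)\le2\delta$. Hence $U_i:L_2(\nu^{(i)})\to L_2(\nu)$ has norm at most $C\delta^s$. Moreover,

$$g=\Pi_1\cdots\Pi_d\,g+\sum_{i=1}^d\Pi_1\cdots\Pi_{i-1}U_i\,\partial_i^sg .$$

So $g$ is within $CM\delta^m$ of the sum of the range of $\Pi_1\cdots\Pi_d$ and the spaces $\Pi_1\cdots\Pi_{i-1}U_iV_i$. This proves (4.9).

Choose $C_2\ge C_1+1$ so large that the whole class lies in an $L_2(\nu)$ ball of radius $C_2M$. In case (i) this is possible by Taylor's formula. Suppose that $\mathscr F$ lies in a ball of radius $C_2M(2\delta)^m$. Pass to the subfamily in (4.9), subtract one of its elements, and project onto the linear space. The projections have norm at most $2C_2M(2\delta)^m$. By comparison of volumes they can be covered by $\exp(C\delta^{-d})$ balls of radius $M\delta^m$. Hence a proportion $\exp(-C\delta^{-d})$ of $\mathscr F$ lies in a ball of radius $C_2M\delta^m$.

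Now let $\mathscr F$ be $\eta$-separated. If $\eta>2C_2M$, it has at most one element. Otherwise apply the last step with $\delta=1,\frac12,\frac14,\dots$, and stop at the first $\delta$ with $2C_2M\delta^m<\eta$. Only one element remains. Summing the geometric series gives $\log|\mathscr F|\le C(M/\eta)^{d/m}$. Since a maximal separated set is a net, the theorem follows. □

**5. Proof of Theorem 2.** From now on constants may also depend on $\sigma$.

*Proof of* (i). We may round $D$ up to an integer. By Theorem 1,

$$\lambda_{k,D}\le C\big(kD/r_n(k,D)\big)^{d/m}+2\log(2kD)\le Cn\,r_n(k,D)^2. \tag{5.1}$$

Identify functions with their vectors of values at the design points. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the orthogonal complement of $\mathscr P_m$. For each triple $t=(k',D',g)$ with $g\in\mathscr N_{k',D'}$, put $v_t=\Pi(g-\mu)$ and $\lambda_t=\lambda_{k',D'}$. Then $\sum_te^{-\lambda_t}\le1$. The selected triple $\hat t$ minimizes $|v_t|^2-2\langle\varepsilon,v_t\rangle+4\sigma^2\lambda_t$. Define

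$$W=\sup_t\big\{2\langle\varepsilon,v_t\rangle-\tfrac12|v_t|^2-4\sigma^2\lambda_t\big\}.$$

The assumption on the errors gives $E\exp(W/(4\sigma^2))\le\sum_te^{-\lambda_t}\le1$, so $EW\le0$. Therefore, for every fixed $t$,

$$\tfrac12E|v_{\hat t}|^2\le|v_t|^2+4\sigma^2\lambda_t .$$

If $\mu\in\mathscr H_{m,k,D}$, then some $t=(k,D,g)$ has $|v_t|^2\le n\,r_n(k,D)^2$. Finally, $\hat\mu_n-\mu$ is the orthogonal sum of $v_{\hat t}$ and $(1-\Pi)\varepsilon$, and $E|(1-\Pi)\varepsilon|^2\le\sigma^2\dim\mathscr P_m$. With (5.1) and $n\,r_n(k,D)^2\ge1$, this proves (3.1).

*Proof of* (ii). We use Assouad's lemma [Tsybakov (2009), Section 2.7] in the following form.

(5.2) *Let the errors be $N(0,\sigma^2)$. Let $\phi_1,\dots,\phi_N$ have disjoint supports and satisfy $0<c\le n\|\phi_l\|_n^2\le C$. If a class contains $\mu_0+\sum_l\theta_l\phi_l$ for all $\theta\in\{0,1\}^N$, then its minimax risk is at least $c'N/n$, where $c'>0$ depends only on $c$, $C$ and $\sigma$.*

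Put $\psi(x)=(1-|x|^2)_+^{m+1}$ and $g(x)=\sum_{l=1}^d(a_l\cdot x)^m$, where $a_1,\dots,a_d$ is a fixed basis of vectors with positive coordinates. Each $\partial_i^{m-2}g$ is a positive definite quadratic form. At $0$ the derivatives of order $m$ of $g\psi$ equal those of $g$. Hence there is a fixed small ball $B_0$ around $0$ on which all $\partial_i^{m-2}(g\psi)$ are uniformly convex.

Divide $I$ into $K^d$ congruent cubes with centers $z$, and put

$$\mu_0(x)=c_1DK^{1-m}\sum_z(g\psi)(K(x-z)).$$

For $r\le c/K$ the balls $z+B_0/K$ together contain $N\ge cr^{-d}$ disjoint closed balls of radius $r$. Call their centers $z_l$, and put

$$\phi_l(x)=c_2KDr^m\,\psi((x-z_l)/r).$$

Choose $c_1$ small, and then $c_2$ small. Every $\mu=\mu_0+\sum\theta_l\phi_l$ then satisfies the oscillation bound in (1.3), and each $\partial_i^{m-2}\mu$ is strictly convex on each $z+B_0/K$.

A tilted section of $\partial_i^{m-2}\mu$ therefore has at most one critical point in $z+B_0/K$. On the rest of the open ball of radius $1/K$ around $z$ it agrees with a polynomial of bounded degree. By Bézout's theorem it has at most $C$ nondegenerate critical points there. Outside these open balls its Hessian vanishes. A line meets at most $CK$ of the cubes and a plane at most $CK^2$. Hence $T_m(\mu)\le C_3K$, where $C_3$ depends only on $m$ and $d$.

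If $k\ge C_3$, take $K=\lfloor k/C_3\rfloor$. If $k<C_3$, take $K=1$ and replace $\mu_0$ by $c_1Dg$, so that $T_m(\mu)=1$. In both cases $K$ is of order $k$. Choose $r=(nk^2D^2)^{-1/(2m+d)}$. For large $n$ we have $C/q\le r\le c/K$, and $n\|\phi_l\|_n^2$ is of order $nk^2D^2r^{2m+d}=1$. By (5.2) the minimax risk is at least $cr^{-d}/n=c\,r_n(k,D)^2$. □

**6. Proof of Theorem 3.** We place many small bumps so that each section meets only a few of them. Let $e\in\{1,2\}$ with $e<d$. Fix an integer $j>e+1$ and put

$$\beta=(d-e)\,\frac{j-e-1}{j-1}.$$

Then $\beta\to d-e$ as $j\to\infty$. Constants may now depend on $j$.

LEMMA 6. *For all small $r$ there are $N=\lfloor cr^{-\beta}\rfloor$ disjoint closed balls of radius $r$ in $I$ such that every affine subspace of dimension at most $e$ meets fewer than $j$ of them.*

PROOF OF LEMMA 6. Draw $2N$ independent uniform points from $[-\frac12,\frac12]^d$. Suppose that $j$ of them lie within distance $r$ of an affine subspace of dimension $e$. Among their projections onto that subspace, choose an affine basis of the projected set whose simplex has maximal volume. All barycentric coordinates of the projections are then at most $1$ in absolute value. Hence all $j$ points lie within $(e+2)r$ of the affine hull of some $e+1$ of them. For a given set of $j$ points this has probability at most $Cr^{(d-e)(j-e-1)}$.

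The expected number of such sets is at most $CN(Nr^\beta)^{j-1}$. The expected number of pairs at distance at most $2r$ is at most $CN^2r^d$. For small $c$ the sum of these two bounds is at most $N$. Take a realization with at most $N$ such sets and pairs, and delete one point from each. At least $N$ centers remain. □

Let $z_1,\dots,z_N$ be the centers, and put $\phi_l(x)=cr^{m-1}\psi((x-z_l)/r)$. For small $c$ every $\mu=\sum\theta_l\phi_l$ with $\theta\in\{0,1\}^N$ satisfies the oscillation bound with $D=1$. By Bézout's theorem a tilted section of $\partial_i^{m-2}\mu$ of dimension at most $e$ has at most $Cj$ nondegenerate critical points. So, for a $k$ that does not depend on $r$, these functions belong to $\mathscr L_{m,k,1}$ if $e=1$ and to $\mathscr H_{m,k,1}$ if $e=2$.

For (i) take $e=1$ and $r=n^{-1/(2m+d-2)}$. Then $rq\to\infty$, and $n\|\phi_l\|_n^2$ is of order $nr^{2m-2+d}=1$. By (5.2) the minimax risk is at least

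$$cN/n\ge c\,n^{-(2m+d-2-\beta)/(2m+d-2)}.$$

For (ii) take $e=2$ and $r=n^{-1/(2m-2+\beta)}$. Distribute the $n$ design points as evenly as possible among the centers. Then $n\|\phi_l\|_n^2$ is of order $nr^{2m-2}/N$, which is of order one. The minimax risk is at least

$$cN/n\ge c\,n^{-(2m-2)/(2m-2+\beta)}.$$

In both cases the assertion follows by taking $j$ large. □

The case $e=2$ also proves Remark C. For $m=2$ the integral $\int|\det\nabla^2\phi_l|$ is a positive constant that does not depend on $r$, while $N\to\infty$ as $r\to0$. For general $m$ the $2^N$ functions $\sum\theta_l\phi_l$ are at uniform distance at least $cr^{m-1}$ from each other, and they lie in $\mathscr H^0_{m,k,1}$ once a ball containing $0$, if there is one, is omitted. If $d>2m$ and $j$ is large, then $\beta/(m-1)>d/m$.
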